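# Stability of Noisy SGD in Multimodal Settings Without Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the last iterate of Stochastic Gradient Langevin Dynamics (SGLD) with a constant step size on smooth, dissipative, non-convex losses. Known time-independent stability bounds grow with a global mixing constant, which is exponential in the inverse temperature once the loss has two strict local minima. We show that it is enough to control the *number* of slow modes of the dynamics, however slow they are. If the Langevin generator has at most $K$ small eigenvalues, then every iterate is differentially private, and generalizes, at rate $\tilde O(1/n)$. The constant is polynomial in $K$, the dimension and the inverse temperature. For strict-saddle losses at low temperature, $K$ is the number of local minima. The proof rests on an amplification theorem for general Markov kernels. Under an aperiodic form of Doeblin's original condition, which does not imply mixing, the privacy loss of $k$ steps grows polylogarithmically in $k$ instead of as $\sqrt k$.

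## 1. Introduction

An algorithm whose output distribution barely moves when one training example is replaced protects that example, and it also generalizes. For noisy gradient descent with step size $\eta$, inverse temperature $\beta$ and gradient sensitivity $G$, composition over $k$ steps bounds this movement by

$$\varepsilon=\tilde O\Big(\frac{G\sqrt{\beta\eta k}}{n}\Big).\tag{1}$$

Taken at face value, (1) says that training must be stopped early. Dadi & Cevher (2025) ask whether this is so for non-convex losses on $\mathbb R^d$. They give bounds in which the horizon is replaced by a log-Sobolev constant.

That constant is essentially a mixing time. Such bounds therefore improve on (1) only after the chain has had time to cross every barrier of the loss. With just two wells this takes $e^{\Omega(\beta)}$ steps, and the bounds then require $e^{\Omega(\beta)}$ samples. They say nothing new about a long run that has settled in a basin and is far from equilibrium. This leaves the following question.

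*Can noisy SGD be run indefinitely on a multimodal loss, with privacy and generalization guarantees whose constants are polynomial?*

There are two obstacles. The chain can remember its basin for an exponentially long time, so there is no useful contraction. The algorithm is also not reversible, and its stationary law is unknown. We get around both by counting the basins that the chain can remember.

**Contributions:**

- We prove an amplification theorem for any Markov kernel that remembers at most $K$ alternatives, in a sense due to Doeblin (Theorem 4.6). If one block of steps has privacy loss $\varepsilon_0$, then $k$ steps have privacy loss $K^3\log^2(k)\,\varepsilon_0$, up to logarithms that do not involve $k$. A factor $K\log k$ is unavoidable (Proposition 4.7).

- For mini-batch SGLD on $\mathbb R^d$, we replace the log-Sobolev inequality by a Poincaré inequality that may fail in $K$ directions. We obtain privacy and generalization at rate $\tilde O(1/n)$, uniformly in time, with polynomial constants (Theorem 5.2). The step size is polynomially small and does not depend on the number of iterations.

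- We bound $K$ for mixtures with arbitrary weights, for strict-saddle losses, and for losses that are non-convex in few coordinates (Section 6). The log-Sobolev constant can be exponentially large in all three cases.

## 2. Setup

### 2.1. Notation

The letter $C$ denotes absolute constants that may change from line to line. For probability measures $a,a'$, let $\mathrm{TV}(a,a')=\sup_A|a(A)-a'(A)|$. We write $a\approx_{\varepsilon,\delta}a'$ if

$$a(A)\le e^\varepsilon a'(A)+\delta\quad\text{and}\quad a'(A)\le e^\varepsilon a(A)+\delta\qquad\text{for all measurable }A.$$

These inequalities extend to integrals of $[0,1]$-valued functions. We use the same notation for random variables. Markov kernels act on bounded measurable complex functions, with the supremum norm.

### 2.2. Empirical loss minimization with SGLD

Let $\mathcal D=(Z_1,\dots,Z_n)$ and $F_n(x)=\frac1n\sum_if(x,Z_i)$ for $x\in\mathbb R^d$. The algorithm is

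$$X_{k+1}=X_k-\frac{\eta}{B}\sum_{i\in I_k}\nabla f(X_k,Z_i)+\sqrt{\frac{2\eta}{\beta}}\,N_{k+1}.\tag{SGLD}$$

The $I_k$ are independent uniform subsets of $\{1,\dots,n\}$ of size $B$, and the $N_k$ are independent standard Gaussians. We work under the hypotheses on the loss that Dadi & Cevher use for privacy.

**Assumption 2.1.** Each $f(\cdot,z)$ is twice continuously differentiable and $L$-smooth. For some $m>0$, $b\ge 0$ and all $x,z,z'$,

$$\langle x,\nabla f(x,z)\rangle\ge m|x|^2-b,\qquad|\nabla f(x,z)-\nabla f(x,z')|\le G.$$

The initialization is independent of the data and satisfies $\mathbb E\,e^{\beta m|X_0|^2/8}\le e^{2(d+\beta b)}$.

The last condition holds for $X_0\sim\mathcal N(0,aI)$ with $a\le1/(\beta m)$. We use the dimensionless parameters

$$\kappa=L/m,\qquad H=\kappa(d+\beta b),\qquad h=\eta L,\qquad\sigma=G\sqrt{\beta/L}.$$

Note that $H\ge\kappa\ge1$. Under Assumption 2.1 alone, the mixing time can be exponential in $H$.

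### 2.3. Differential privacy and generalization

Two datasets are adjacent if they differ in one entry. We write $X_k'$ for the iterates on an adjacent dataset $\mathcal D'$. The $k$-th iterate is $(\varepsilon,\delta)$-differentially private if $X_k\approx_{\varepsilon,\delta}X'_k$ for all adjacent pairs.

For i.i.d. data with $\mathbb E|f(0,Z)|<\infty$, let $F=\mathbb Ef(\cdot,Z)$. The generalization gap is $\mathrm{gen}_k=|\mathbb E[F(X_k)-F_n(X_k)]|$.

### 2.4. Isoperimetry up to $K$ modes

Let $\pi_{\mathcal D}\propto e^{-\beta F_n}$ be the Gibbs measure.

**Definition 2.2.** A measure $\pi$ satisfies $\mathrm{PI}(K,c)$ if there is a subspace $\mathcal U\subset L^2(\pi)$ of dimension at most $K$ such that

$$\int\varphi^2\,d\pi\le c\int|\nabla\varphi|^2\,d\pi\qquad\text{for all }\varphi\in H^1(\pi)\text{ orthogonal to }\mathcal U.$$

This says that the Langevin generator has at most $K$ eigenvalues below $1/c$. It puts no restriction on how small they are. The case $K=1$ is the Poincaré inequality, which is already weaker than the log-Sobolev inequality. We set $\tau=c\beta L$ and, enlarging $c$ if necessary, assume $\tau\ge1$.

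## 3. Related Work

Step-wise analyses give bounds that grow with the horizon, such as (1) (Bassily et al., 2014; Mou et al., 2018). For convex losses, the privacy loss of the last iterate converges (Chourasia et al., 2021; Ye & Shokri, 2022; Altschuler & Talwar, 2022). For unrestricted non-convex losses there need be no amplification at all (Annamalai, 2024). On bounded domains, Asoodeh & Diaz (2023) and Chien & Li (2024) obtain convergent non-convex bounds. Their limits involve either an exponential in the squared diameter or a diameter term that does not vanish with $n$.

On $\mathbb R^d$, non-convex generalization bounds that exploit long-time behavior pay for a spectral gap, a contraction rate or a log-Sobolev constant (Raginsky et al., 2017; Li et al., 2020; Farghly & Rebeschini, 2021; Futami & Fujisawa, 2023; Zhu et al., 2023).

Our starting point is Dadi & Cevher (2025). Their dissipative privacy bound is exponential in the dimension. It is stated for $31/(32m)<\eta\le m/(2L^2)$, a range that is empty as written because $m\le L$. Their second bound is polynomial in the log-Sobolev constant of $\pi_{\mathcal D}$ and gives generalization at rate $n^{-1/2}$. We use neither result.

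Generalization at rate $n^{-1/2}$ is possible without mixing. It follows from uniform convergence, from comparison with a data-free process (Mou et al., 2018; Dupuis et al., 2025), or, in continuous time, from the second law of thermodynamics (Harel et al., 2025). These arguments do not show that adjacent datasets give nearly identical outputs. Table 1 summarizes the comparison.

| | Non-convex | Discrete time | Privacy | Cost of a long run |
|---|---|---|---|---|
| Composition | ✓ | ✓ | ✓ | $\sqrt k$ |
| Chourasia et al.; Altschuler & Talwar | ✗ | ✓ | ✓ | polynomial |
| Farghly & Rebeschini; Zhu et al. | ✓ | ✓ | ✗ | global mixing constant |
| Harel et al. | ✓ | ✗ | ✗ | polynomial, at rate $n^{-1/2}$ |
| Dadi & Cevher | ✓ | ✓ | ✓ | log-Sobolev constant |
| Present work | ✓ | ✓ | ✓ | polynomial in $K$ and $\min\{\log k,H\}$ |

*Table 1. Long-time guarantees for Langevin algorithms.*

Several of our ideas have precedents elsewhere. General perturbation bounds for Markov chains scale with the mixing time (Mitrophanov, 2005). For *finite* chains, however, the sensitivity of the stationary law to relative perturbations depends only on the number of states (O'Cinneide, 1993; Solan & Vieille, 2003). Theorem 4.6 extends this phenomenon to general state spaces and to every finite time.

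Our potential function is related to the barriers that Sonin (1996) built for martingales with finitely many values. Our resolvent bound is in the spirit of Dmitriev & Dynkin (1946) and Kato (1970). The passage from resolvents to powers is standard for Ritt operators (Nagy & Zemánek, 1999). Koehler et al. (2025) used Definition 2.2 to study sampling from a data-based initialization.

## 4. Analysis template

In this section $P$ is a Markov kernel on an arbitrary measurable space $\mathcal X$. Proofs are in Appendix A.

**Definition 4.1.** For positive integers $K,s$, the kernel $P$ is *$(K,s)$-Doeblin* if there is a probability measure $\zeta$ such that, for every $x$,

- **(D1)** $P^s(x,A)\le\frac12$ whenever $\zeta(A)\le1/K$;
- **(D2)** $\mathrm{TV}\big(P^s(x,\cdot),P^{s+1}(x,\cdot)\big)\le\frac12$.

Condition (D1) is a quantitative form of Doeblin's original hypothesis (Doob, 1953, §V.5). It is not a minorization. The identity kernel on $K-1$ points satisfies both conditions and never mixes. Condition (D2) rules out periodic behavior.

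Put $Q=P^s$. For $g:\mathcal X\to[0,1]$, define

$$\mathrm{dev}_g(x)=\int|g(y)-Qg(x)|\,Q(x,dy).$$

We will take $g(x)$ to be the probability of a final event given the current state $x$. Then $\mathrm{dev}_g$ measures how much one block of steps changes the forecast of that event.

### 4.1. Expansion

A perturbation can only bias changes in the forecast that were going to happen anyway.

**Lemma 4.2.** Suppose $Q(x,\cdot)\approx_{\varepsilon_0,\delta_0}Q'(x,\cdot)$ with $\varepsilon_0\le1$. For every $1$-Lipschitz $\chi:[0,1]\to\mathbb R$,

$$|(Q'-Q)(\chi\circ g)(x)|\le2\varepsilon_0\,\mathrm{dev}_g(x)+2\delta_0.$$

It remains to bound the sum of the deviations along the run. The forecast is a bounded martingale, so Cauchy–Schwarz bounds this sum by the square root of the number of blocks, as in composition. We now do better.

### 4.2. A convex potential

For $\omega\in(0,1]$, let $\ell=2\log(1+1/\omega)$ and define

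$$\Psi(a,q)=\int_0^1\frac{(a-t)_+}{|t-q|+\omega}\,dt,\qquad\Phi_g(a)=\int\Psi(a,g(y))\,\zeta(dy).$$

The potential $\Phi_g$ is sharply curved near the values that $g$ takes most often under $\zeta$. By (D1), a forecast that is about to change very little must lie near such a value. The gain in Jensen's inequality is therefore *linear* in the deviation.

**Lemma 4.3.** Assume (D1), and let $g,g':\mathcal X\to(0,1]$. On $[0,1]$, the function $\Phi_g$ is convex and $\ell$-Lipschitz, and $0\le\Phi_g(a)\le\ell a$. Moreover,

$$Q(\Phi_g\circ g)(x)-\Phi_g(Qg(x))\ge\frac{\mathrm{dev}_g(x)-\omega}{34K},\tag{2}$$

$$|\Phi_g(a)-\Phi_{g'}(a)|\le2\ell a\int|\log g-\log g'|\,d\zeta.\tag{3}$$

### 4.3. Few oscillations in time

The potential changes from block to block, at the cost (3). To control this cost, we first show that a Doeblin kernel cannot sustain a rotation. A rotating chain would pass through more than $K$ disjoint regions, each with high probability.

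**Lemma 4.4.** If $P$ is $(K,s)$-Doeblin and $0<|y|\le\pi$, then $e^{iy}-P$ is invertible and

$$\|(e^{iy}-P)^{-1}\|\le640K^2\max\{s,1/|y|\}.$$

As a consequence, forecasts are nearly low-degree polynomials in time on geometrically growing windows.

**Lemma 4.5.** If $P$ is $(K,s)$-Doeblin, $u:\mathcal X\to[\delta,1]$ with $\delta\in(0,1)$, and $J\ge1$, then for every $x$,

$$\sum_{j<J}\big|\log Q^{j+1}u(x)-\log Q^ju(x)\big|\le CK^2\log^2\Big(\frac{eKs}{\delta}\Big)\log(eJ).$$

### 4.4. Combining the steps

**Theorem 4.6 (Amplification without mixing).** Let $P$ be $(K,s)$-Doeblin, $k\ge1$ and $\delta\in(0,1)$. Let $P'$ be any kernel such that $P^t(x,\cdot)\approx_{\varepsilon_0,\delta_0}P'^t(x,\cdot)$ for all $x$ and all $t\le s$, where $\delta_0\le\delta/(80k)$. If

$$\varepsilon:=CK^3\log^2\Big(\frac{eKs}{\delta}\Big)\log^2\Big(\frac{ek}{\delta}\Big)\,\varepsilon_0\le1,$$

then $\mu P^k\approx_{\varepsilon,\delta}\mu P'^k$ for every initial law $\mu$.

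Neither kernel needs to be reversible or ergodic, and only one of them needs to be Doeblin. Both kinds of growth in the theorem are necessary.

**Proposition 4.7.** For all integers $K,D\ge2$, there are a $(K+1,1)$-Doeblin kernel $P$, a kernel $P'$ and a law $\mu$ such that $P(x,\cdot)\approx_{1/(KD),\,0}P'(x,\cdot)$ for all $x$, and

$$\mathrm{TV}(\mu P^k,\mu P'^k)\ge1/C\qquad\text{for all }k\ge CK^2D\,8^D.$$

For $D\ge\log K$, the first such $k$ has $\log k\le CD$. The factor multiplying $\varepsilon_0$ must therefore be at least of order $K\log k$.

## 5. Stability under dissipativity

Proofs for this section are in Appendix B.

### 5.1. From slow modes to Doeblin's condition

Definition 4.1 concerns a bounded horizon and tolerates errors of constant size. We can therefore check it for the Langevin diffusion and transfer it to SGLD. The discretization error is spent here and does not appear in the final bound.

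**Proposition 5.1.** Suppose Assumption 2.1 holds, $\pi_{\mathcal D}$ satisfies $\mathrm{PI}(K,c)$, and $1/h\ge C\tau H(d+\sigma^4/B)$. Let $P$ be the SGLD kernel on $\mathcal D$. There are a probability measure $\zeta$ and an integer $s_0\le210\,\tau H/h$ such that, whenever $\beta L|x|^2\le60H$,

$$P^{s_0}(x,A)\le\tfrac13\ \text{ if }\zeta(A)\le\tfrac1{4K},\qquad\mathrm{TV}\big(P^{s_0}(x,\cdot),P^{s_0+1}(x,\cdot)\big)\le\tfrac13.$$

### 5.2. Time-uniform stability

**Theorem 5.2 (Main result).** Suppose Assumption 2.1 holds, $\mathcal D$ and $\mathcal D'$ are adjacent, and $\pi_{\mathcal D}$ satisfies $\mathrm{PI}(K,c)$. Let $\delta\in(0,1)$ and $\lambda=\log\frac{eK}{h\delta}$. Suppose the step size satisfies

$$\frac1h\ge C\Big(\tau H\Big(d+\frac{\sigma^4}{B}\Big)+\frac{\sigma^2\lambda}{B^2}\Big).\tag{4}$$

Then for every $k\ge1$ we have $X_k\approx_{\varepsilon_k,\delta}X'_k$ with

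$$\boxed{\ \varepsilon_k=C\,K^3\lambda^3\,\big(\lambda+\min\{\log k,\,H\}\big)^3\ \frac{\beta G\sqrt{cH}}{n}\ }$$

provided $\varepsilon_k\le1$. In particular, if $\mathrm{PI}(K,c)$ holds for every dataset, then $X_k$ is $(\varepsilon_k,\delta)$-differentially private.

Condition (4) holds for all $h$ below an inverse-polynomial threshold that does not depend on $k$. The bound grows polylogarithmically in $k$ and saturates at

$$\sup_k\varepsilon_k=\tilde O\big(K^3H^{7/2}\,\beta G\sqrt c\,/\,n\big).$$

The quantity $H$, which sits in the exponent of the worst-case mixing time, now enters polynomially.

### 5.3. Corollary for generalization

For generalization, the hypothesis is needed only on typical datasets.

**Corollary 5.3.** Suppose Assumption 2.1 and (4) hold, the data are i.i.d., and $\pi_{\mathcal D}$ satisfies $\mathrm{PI}(K,c)$ with probability at least $1-p$. Then for every $k\ge1$,

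$$\mathrm{gen}_k\le8G\,(\varepsilon_k+\delta+p)\sqrt{\frac{d+\beta b+\log(1/\delta)}{\beta m}}.$$

For any evaluation loss with values in $[0,1]$, the expected gap is at most $\varepsilon_k+\delta+p$.

With $\delta=1/n$ and $p=O(1/n)$, both bounds are $\tilde O(1/n)$ uniformly in $k$.

## 6. Counting slow modes

We give three ways to verify Definition 2.2. Assumption 2.1 is in force, and proofs are in Appendix C.

### 6.1. Mixtures

The first criterion is known (Koehler et al., 2025).

**Proposition 6.1.** A mixture of $K$ measures, each with Poincaré constant at most $c$, satisfies $\mathrm{PI}(K,c)$.

The weights and the overlaps of the components play no role.

### 6.2. Strict-saddle losses

For a fixed Morse function, the number of small eigenvalues equals the number of local minima as $\beta\to\infty$ (Bovier et al., 2005). We need a version with an explicit temperature, and use the strict-saddle condition of Ge et al. (2015). Related Lyapunov arguments appear in Menz & Schlichting (2014) and Li & Erdogdu (2023).

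**Proposition 6.2.** Suppose $\nabla^2F_n$ is $L_2$-Lipschitz in operator norm. Suppose there are disjoint open convex sets $U_1,\dots,U_K$ on which $\nabla^2F_n\succeq\gamma I$, and that every other point satisfies $|\nabla F_n|\ge\xi$ or $\lambda_{\min}(\nabla^2F_n)\le-\gamma$. If

$$\beta\ge\max\{12\,dL/\xi^2,\ 192\,d^4L_2^2L/\gamma^4\},$$

then $\pi_{\mathcal D}$ satisfies $\mathrm{PI}\big(K,\,8L/(\beta\gamma^2)\big)$.

For such a loss, Theorem 5.2 gives

$$\sup_k\varepsilon_k=\tilde O\Big(\frac{K^3H^{7/2}\,G\sqrt{\beta L}}{\gamma\,n}\Big).$$

The minima may be spurious and may have different depths. By contrast, for a fixed loss with two or more strict local minima, the Poincaré and log-Sobolev constants are $e^{\Omega(\beta)}$.

### 6.3. Few non-convex coordinates

The next criterion holds for every dataset, so it gives worst-case privacy.

**Proposition 6.3.** Let $1\le r\le d$. Suppose each $f(\cdot,z)$ is $m$-strongly convex in its last $d-r$ coordinates when the first $r$ are fixed. Then every $\pi_{\mathcal D}$ satisfies $\mathrm{PI}(K,c)$ with $K=\lceil4\sqrt{\kappa rH}\rceil^r$ and $c=10/(\beta m)$.

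**Remark 6.4 (Symmetries).** Suppose a compact group of orthogonal maps preserves each $f(\cdot,z)$ and the law of $X_0$. Then Theorem 5.2 needs Definition 2.2 only for invariant functions $\varphi$. If the group permutes the sets $U_i$ of Proposition 6.2, then $K$ can be taken to be the number of orbits. Minima that differ by a permutation of hidden units are thus counted once.

## 7. Conclusion

A loss with few slow modes does not need early stopping for privacy or for generalization, even when SGLD takes exponentially long to mix. The mixing time enters the bound only through its logarithm.

The result has limits. The number $K$ can be exponential in the dimension, and the step size must be polynomially small. We prove $(\varepsilon,\delta)$ guarantees and not Rényi bounds. There is also a gap between the factor $K^3\log^2k$ of Theorem 4.6 and the lower bound $K\log k$, which concerns general kernels and not SGLD itself.

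## A. Analysis template proofs

### A.1. Proof of Lemma 4.2

Fix $x$ and put $w=\chi\circ g-\chi(Qg(x))$. Then $|w|\le|g-Qg(x)|\le1$. Applying indistinguishability in both directions to the positive and negative parts of $w$ gives

$$|(Q'-Q)w_\pm(x)|\le(e^{\varepsilon_0}-1)Qw_\pm(x)+\delta_0.$$

Add the two bounds and use $e^{\varepsilon_0}-1\le2\varepsilon_0$. ∎

### A.2. Proof of Lemma 4.3

For $q\in[0,1]$ we have $\int_0^1(|t-q|+\omega)^{-1}dt\le\ell$. This gives the first assertions.

For (2), let $W=g(Y)$ with $Y\sim Q(x,\cdot)$. Put $a=\mathbb EW$ and $v=\mathrm{dev}_g(x)$. If $v\le\omega$, Jensen's inequality suffices, so assume $v>\omega$. By Markov's inequality, the set $A=\{y:|g(y)-a|\le3v\}$ has $Q(x,A)\ge2/3$. Hence $\zeta(A)>1/K$ by (D1).

The function $\Theta(t)=\mathbb E(W-t)_+-(a-t)_+$ is nonnegative, vanishes outside $[0,1]$, and has $\Theta(a)=v/2$. It is $1$-Lipschitz, being a difference of two nonincreasing $1$-Lipschitz functions. So $\Theta(t)\ge v/4$ when $|t-a|\le v/4$. For these $t$ and for $y\in A$, we have $|t-g(y)|+\omega\le17v/4$. The left side of (2) therefore equals

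$$\iint\frac{\Theta(t)}{|t-g(y)|+\omega}\,dt\,\zeta(dy)\ge\frac1K\cdot\frac v2\cdot\frac v4\cdot\frac4{17v}=\frac v{34K}.$$

For (3), integration by parts gives

$$\partial_q\Psi(a,q)=\frac a{q+\omega}-\int_0^a\frac{dt}{|t-q|+\omega}.$$

The first term lies in $[0,a/q]$. The integral is at most $2a/q$ if $a\le q/2$, and at most $\ell\le2\ell a/q$ otherwise. Since $\ell\ge1$, we get $|\partial_q\Psi|\le2\ell a/q$. Integrate in $q$ between $g(y)$ and $g'(y)$, and then in $y$. ∎

### A.3. Proof of Lemma 4.4

Let $1/\epsilon=640K^2\max\{s,1/|y|\}$. Suppose that $\|\psi\|=1$ and $\|P\psi-e^{iy}\psi\|\le\epsilon$. After multiplying $\psi$ by a phase, there is a point $x$ where $\psi(x)$ is real and at least $1-\epsilon$. Since $\|P^t\psi-e^{ity}\psi\|\le t\epsilon$, for $t\ge1$ we have

$$\int|\psi-e^{ity}|^2\,dP^t(x,\cdot)\le2-2\,\mathrm{Re}\big(e^{-ity}P^t\psi(x)\big)\le4t\epsilon.$$

Let $A_t=\{|\psi-e^{ity}|<1/(\pi K)\}$. By Markov's inequality and $16\pi^2/640<1/4$,

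$$P^t(x,A_t)>3/4\qquad\text{for }1\le t\le4\max\{s,1/|y|\}.\tag{5}$$

The sets $A_t$ and $A_{t'}$ are disjoint whenever $1/K\le|t-t'||y|\le\pi$.

If $|y|\ge1/K$, then $A_s$ and $A_{s+1}$ are disjoint, and (5) contradicts (D2).

If $|y|<1/K$, let $w=\lceil1/(K|y|)\rceil$, so that $1/K\le w|y|\le2/K$. The $K$ sets $A_{s+jw}$ with $0\le j<K$ are disjoint, so one of them has $\zeta$-measure at most $1/K$. Condition (D1) passes from $P^s$ to $P^t=P^{t-s}P^s$ for all $t\ge s$. Since $s+jw\le s+2/|y|$, this contradicts (5).

Thus $\|(e^{iy}-P)\psi\|\ge\epsilon\|\psi\|$ for all $\psi$. The operator $z-P$ is invertible for $|z|>1$, and this lower bound keeps its inverse bounded as $z\to e^{iy}$. Hence $e^{iy}-P$ is invertible, with the stated bound. ∎

### A.4. Proof of Lemma 4.5

Put $M=1280K^2$.

*Step 1: differences of powers.* We claim that for all integers $a,r\ge1$,

$$\|Q^a(I-Q)^r\|\le3Ms\;r!\,(2M/a)^r.\tag{6}$$

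Let $\rho(y)=\min\{|y|,1/s\}/M$. If $\arg z=y\ne0$ and $|z|\ge1-\rho(y)$, then $\|(z-P)^{-1}\|\le1/\rho(y)$. For $|z|\le1+\rho(y)$ this follows from Lemma 4.4 and a Neumann series. For larger $|z|$ it follows from $\|P\|\le1$.

Consequently, for $\epsilon>0$, the curve $y\mapsto e^{iy-\rho(y)+\epsilon}$, $|y|\le\pi$, encloses the spectrum. On it the resolvent has norm at most $\min\{1/\rho(y),2/\epsilon\}$. In Cauchy's formula

$$Q^a(I-Q)^r=\frac1{2\pi i}\oint z^{as}(1-z^s)^r(z-P)^{-1}dz,$$

the integrand is therefore bounded uniformly as $\epsilon\downarrow0$, and we may set $\epsilon=0$.

Write $t=\min\{s|y|,1\}$. On the limiting curve, $|z|^{as}=e^{-at/M}$, $|1-z^s|\le2t$ and $|dz/dy|\le2$, and the resolvent has norm at most $Ms/t$. Splitting at $|y|=1/s$ gives

$$\|Q^a(I-Q)^r\|\le M2^r\int_0^1e^{-at/M}t^{r-1}dt+2Ms\,2^re^{-a/M}.$$

The integral is at most $(r-1)!(M/a)^r$, and $e^{-a/M}\le r!(M/a)^r$. This proves (6).

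*Step 2: one window.* Fix $x$ and $a\ge4M$. Let $W=\lfloor a/(4M)\rfloor$ and $r=\lceil\log_2(12Ms/\delta)\rceil$. Write $Q^{a+j}u(x)=q_j+e_j$, where $q$ is the polynomial of degree less than $r$ that matches the sequence at $j=0,\dots,r-1$.

Let $\Delta$ be the forward difference. Then $\Delta^ie_0=0$ for $i<r$. By (6), $|\Delta^re_j|\le E:=3Ms\,r!(2M/a)^r$ for all $j\ge0$. Repeated summation gives

$$\sum_{j<W}|\Delta e_j|\le E\binom Wr\le3Ms\,2^{-r}\le\frac\delta4.$$

Hence, for $0\le j\le W$, we have $|e_j|\le\delta/4$ and $q_j\in[3\delta/4,5/4]$. Passing through the intermediate value $q_j+e_{j+1}\ge\delta/2$ gives

$$|\Delta\log(q+e)_j|\le2|\Delta\log q_j|+2|\Delta e_j|/\delta.$$

The sequence $(q_j)$ splits into at most $r$ monotone runs, and $\log q_j$ varies by at most $\log(2/\delta)$ on each. The window $[a,a+W]$ thus contributes at most $2r\log(2/\delta)+1$.

*Step 3: all windows.* Each of the first $4M$ increments is at most $\log(1/\delta)$. Since $a+W\ge a(1+1/(8M))$, at most $CM\log(eJ)$ windows cover the rest of $[0,J]$. Summing proves the lemma. ∎

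### A.5. Proof of Theorem 4.6

Write $k=Js+t$ with $0\le t<s$. The case $J=0$ is the hypothesis, so assume $J\ge1$. Put $\delta_1=\delta/10$, $\omega=\delta_1/J$ and $Q'=P'^s$. Fix an event $A$ and define

$$u=\delta_1+(1-\delta_1)1_A,\qquad g_j=Q^{J-j}u\quad(0\le j\le J).$$

Let $(Y_j)$ be the $Q'$-chain started from $\mu$, and set

$$p_j=\mathbb Eg_j(Y_j),\qquad S=\sum_{j<J}\mathbb E\,\mathrm{dev}_{g_{j+1}}(Y_j),\qquad E=2\varepsilon_0S+2J\delta_0.$$

Since $g_j=Qg_{j+1}$, Lemma 4.2 with $\chi(a)=a$ gives

$$|p_j-p_0|\le E\qquad(0\le j\le J).\tag{7}$$

Now let $\phi_j=\mathbb E\Phi_{g_j}(g_j(Y_j))$. Apply Lemma 4.2 with $\chi=\Phi_{g_{j+1}}/\ell$, then (2), then (3). Writing $v_j=\mathbb E\,\mathrm{dev}_{g_{j+1}}(Y_j)$, we obtain

$$\phi_{j+1}-\phi_j\ge\frac{v_j-\omega}{34K}-\ell(2\varepsilon_0v_j+2\delta_0)-2\ell p_j\int|\log g_{j+1}-\log g_j|\,d\zeta.$$

Let $\mathcal V$ be the bound of Lemma 4.5 with $\delta_1$ in place of $\delta$. Sum over $j$, using $\phi_0\ge0$, $\phi_J\le\ell p_J$, $J\omega=\delta_1\le p_0$ and (7). This gives

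$$S\le p_0+34K\ell\big[(1+2\mathcal V)(p_0+E)+E\big]\le\Gamma\,(p_0+E),\qquad\Gamma:=70K\ell(1+\mathcal V).$$

We have $\Gamma\le CK^3\log^2(eKs/\delta)\log^2(ek/\delta)$. Choose the constant in the theorem so that $9\varepsilon_0\Gamma\le\varepsilon\le1$. Substituting the bound on $S$ in the definition of $E$ and rearranging,

$$E\le3\varepsilon_0\Gamma p_0+3J\delta_0.$$

Let $a=\mu Q^J(A)$ and $a'=\mu Q'^J(A)$. Then $p_J-p_0=(1-\delta_1)(a'-a)$, $p_0\le a+\delta_1$ and $J\delta_0\le\delta_1/8$. Therefore

$$|a'-a|\le4\varepsilon_0\Gamma\,a+\delta_1.$$

Since $4\varepsilon_0\Gamma\le1/2$ and $A$ was arbitrary, $\mu Q^J\approx_{8\varepsilon_0\Gamma,\,2\delta_1}\mu Q'^J$.

Finally, applying $P^t$ to both laws preserves this relation. The hypothesis gives $\mu Q'^JP^t\approx_{\varepsilon_0,\delta_0}\mu Q'^JP'^t$. Chaining the two relations yields the parameters $8\varepsilon_0\Gamma+\varepsilon_0\le\varepsilon$ and $e(2\delta_1+\delta_0)\le\delta$. ∎

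### A.6. Proof of Proposition 4.7

A state is a site $i\in\{1,\dots,K\}$ together with an integer counter $j$, $|j|<D$. The transitions are as follows.

- From $j=0$, the counter moves to $\pm1$ with probability $p_\pm$, and otherwise stays at $0$.
- From $j\ne0$, it moves one step away from zero with probability $p_{\mathrm{sgn}(j)}$, and otherwise resets to zero.
- On reaching $\pm D$, it resets at once and the site moves by $\pm1$. Moves out of $\{1,\dots,K\}$ leave the site unchanged.

For $P$, take $p_\pm=1/8$. For $P'$, change $p_+$ to $e^{-1/(KD)}/8$. All transition probabilities then agree within a factor $e^{1/(KD)}$.

Let $\zeta=\mu$ be uniform on the states with zero counter. From any state at site $i$, the chain is at $(i,0)$ with probability at least $3/4$ after one step, and at least $9/16$ after two. This gives (D1) with $K+1$, and also (D2).

Excursions of the counter are i.i.d., and every completed excursion has length $D$. The directions of the moves are thus i.i.d. and independent of their times. Under $P$, the site stays uniform.

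Under $P'$, the moves form a reflecting walk that is reversible for the law proportional to $e^{-i/K}$. This law is within a factor $e$ of the uniform law, and at total variation distance at least $1/C$ from it. The nontrivial eigenvalues of the walk have modulus at most $\cos(\pi/K)$ (Feller, 1968, §XVI.3). So $CK^2$ moves bring the walk within any fixed constant of equilibrium.

In any $D+1$ consecutive steps, a move occurs with conditional probability at least $\frac34 8^{-D}$. Hence $CK^2D8^D$ steps contain enough moves with probability as close to one as needed. ∎

## B. SGLD under dissipativity

We rescale space by $\sqrt{\beta L}$ and put $v(x,z)=\beta f(x/\sqrt{\beta L},z)$. Write $v_I$ for a batch average, $V$ for the full average, and $\pi\propto e^{-V}$. The recursion becomes

$$X_{k+1}=X_k-h\nabla v_{I_k}(X_k)+\sqrt{2h}\,N_{k+1}.$$

Each $v_I$ is $1$-smooth and satisfies $\langle x,\nabla v_I(x)\rangle\ge|x|^2/\kappa-\beta b$. The gradient sensitivity is $\sigma$, and $\mathrm{PI}(K,c)$ becomes $\mathrm{PI}(K,\tau)$. A minimizer of $v_I$ has squared norm at most $H$, so $|\nabla v_I(x)|\le|x|+\sqrt H$. Our step sizes satisfy $h\le1/(2\kappa)$.

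### B.1. Moments and a crude mixing bound

Let $\mathcal M(X)=8\kappa\log\mathbb Ee^{|X|^2/(8\kappa)}$. Then $\mathbb E|X|^2\le\mathcal M(X)$, and Assumption 2.1 says that $\mathcal M(X_0)\le16H$.

**Lemma B.1.** With $a=h/(2\kappa)$, we have $\mathcal M(X_{k+1})\le(1-a)\mathcal M(X_k)+16aH$. The same holds if each step is followed by projection onto a centered ball.

*Proof.* Dissipativity, the gradient bound and $h\le1/(2\kappa)$ give

$$|x-h\nabla v_I(x)|^2\le(1-2a)|x|^2+6aH.$$

For a fixed $y$, the Gaussian integral gives

$$\mathcal M(y+\sqrt{2h}N)=\frac{|y|^2}{1-a}-4\kappa d\log(1-a).$$

Since $a\le1/4$, one step from $x$ has $\mathcal M\le(1-a)|x|^2+16aH$. Average over $X_k$ using the concavity of $t\mapsto t^{1-a}$. Projection only decreases the norm. ∎

**Lemma B.2.** For $\delta'\in(0,1)$ there is an integer $k_*\le e^{CH}h^{-1}\log(2/\delta')$ such that, for every dataset and every $k\ge k_*$, $\mathrm{TV}(X_k,X_{k_*})\le\delta'$.

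*Proof.* Let $t=\lceil1/h\rceil$. Run the chain from $x$ and set $Y_j=X_j+(1-j/t)(y-x)$. Given the batches, $Y$ follows the recursion from $y$ with an extra shift of norm at most $2h|x-y|$ at each step. Since $Y_t=X_t$, the chain rule and data processing give

$$\mathrm{KL}\big(P^t(x,\cdot)\,\|\,P^t(y,\cdot)\big)\le2|x-y|^2.$$

By the Bretagnolle–Huber inequality, these two laws are at total variation distance at most $1-\frac12e^{-2|x-y|^2}$.

We finish as in Hairer & Mattingly (2011). Couple two copies maximally over blocks of $\lceil2\kappa/h\rceil\ge t$ steps, keeping them equal once they meet. Put $W=|x|^2+|y|^2$. By Lemma B.1, its expectation after one block is at most $W/2+32H$.

Let $\alpha=\frac12e^{-512H}$ and $\theta=\alpha/(64H)$, and consider $1_{x\ne y}(1+\theta W)$.

- If $W\le128H$, its expectation after one block is at most $1-\alpha/2+\theta W/2$.
- If $W>128H$, that expectation is at most $1+\frac34\theta W$, and $\theta W>2\alpha$.

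In both cases it contracts by the factor $1-\alpha/4$. Start the two copies from the laws of $X_0$ and $X_{k-k_*}$. Both have second moment at most $16H$, so the initial expectation is at most $2$. Thus $\lceil(4/\alpha)\log(2/\delta')\rceil$ blocks suffice. ∎

### B.2. Proof of Proposition 5.1

Let $\Pi_t=e^{t\mathcal L}$ be the Langevin semigroup, with $\mathcal L=\Delta-\nabla V\cdot\nabla$. It is self-adjoint on $L^2(\pi)$. Fix $x$ with $|x|^2\le60H$. Put

$$r=\lceil200H\rceil,\qquad T=1+\tau(r+5),\qquad s_0=\lceil T/h\rceil.$$

*A warm start.* Since $\nabla^2V\succeq-I$, the Harnack inequality of Wang (1997) gives, for $\varphi\ge0$,

$$(\Pi_1\varphi(x))^2\le e^{2|x-y|^2}\,\Pi_1(\varphi^2)(y).$$

Dissipativity and integration by parts give $\int|y|^2d\pi\le H$, so the ball $\{|y|^2\le2H\}$ has mass at least $1/2$. Integrating over this ball yields $(\Pi_1\varphi(x))^2\le2e^{248H}\int\varphi^2d\pi$. Hence $\Pi_1(x,\cdot)$ has a density $u$ with $\|u\|_{L^2(\pi)}\le2^r$.

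*Domination.* Let $\mathcal U_0$ be the spectral subspace of $-\mathcal L$ for $[0,1/\tau)$. No nonzero element of $\mathcal U_0$ is orthogonal to $\mathcal U$, so $K_0:=\dim\mathcal U_0\le K$. For $t\ge T$, the density $\Pi_{t-1}u$ is within $e^{-(t-1)/\tau}2^r\le0.01$ of $\mathcal U_0$ in $L^2(\pi)$, and hence in $L^1(\pi)$.

By Auerbach's lemma, $\mathcal U_0$ has a basis $(e_i)$ with $\|e_i\|_1=1$ in which every $w\in\mathcal U_0$ has coefficients of size at most $\|w\|_1$. Let $\zeta=K_0^{-1}\sum_i|e_i|\,\pi$, which does not depend on $x$. Then

$$\Pi_t(x,A)\le1.01\,K\zeta(A)+0.01\qquad(t\ge T).\tag{8}$$

*Regularity in time.* The function $w(t)=\Pi_{1+t}(x,A)$ takes values in $[0,1]$. By the spectral theorem it is analytic on $\mathrm{Re}\,t>0$, with $|w^{(j)}(t)|\le2^rj!/t^j$ for real $t>0$. Its Taylor polynomial of degree $r$ at $t$ is therefore bounded by $2$ on $[t/2,3t/2]$. Bernstein's inequality for polynomials, at the midpoint, gives $|w'(t)|\le4r/t$. Consequently

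$$\mathrm{TV}\big(\Pi_t(x,\cdot),\Pi_{t+h}(x,\cdot)\big)\le4h\qquad(t\ge T).\tag{9}$$

*Discretization.* We compare laws over $s_0+1$ steps. By Lemma B.1, the full-batch chain from $x$ has $\mathbb E|\nabla V(X_j)|^2\le CH$ for all $j$. Girsanov's formula, as in Dalalyan (2017), bounds its KL divergence from the diffusion by

$$\frac{(s_0+1)h}{4}\Big(h^2\sup_j\mathbb E|\nabla V(X_j)|^2+2hd\Big)\le CThd.$$

To compare SGLD with the full-batch chain, we use the fact that the Gaussian noise hides the batch noise (cf. Das et al., 2023). At a fixed state, let $W=\sqrt{h/2}\,(\nabla V-\nabla v_I)$, and let $W'$ be an independent copy. The one-step divergence is

$$\mathrm{KL}(N+W\,\|\,N)\le\log\big(1+\chi^2(N+W\,\|\,N)\big)=\log\mathbb Ee^{\langle W,W'\rangle}.$$

Given $W'$, the exponent is a centered average of $B$ values sampled without replacement from a list of range at most $h\sigma^2/2$. Hoeffding's (1963) bound on the moment generating function applies to such samples. It bounds the divergence by $h^2\sigma^4/(32B)$, so the total is at most $CTh\sigma^4/B$.

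By Pinsker's inequality and the step-size condition, $\mathrm{TV}(P^j(x,\cdot),\Pi_{jh}(x,\cdot))\le0.05$ for $j=s_0,s_0+1$. Combining this with (8) and (9) proves the proposition. ∎

### B.3. Privacy of one block

The next lemma is the standard analysis of Bassily et al. (2014).

**Lemma B.3.** Let $\delta_2\in(0,1/2]$ and $l=\log(2/\delta_2)$. Suppose that $4h\sigma^2l<B^2$ and $\varepsilon_0:=12\sigma l\sqrt{sh}/n\le1$. Run at most $s$ steps from a common point on adjacent datasets, with or without projection. The two outputs are $(\varepsilon_0,(s+1)\delta_2)$-indistinguishable.

*Proof.* As a function of its batch, one step is a Gaussian mechanism with sensitivity $h\sigma/B$ and variance $2h$. It is $(\varepsilon',\delta_2)$-private with $\varepsilon'=2\sigma\sqrt{hl}/B<1$ (Dwork & Roth, 2014, Theorem A.1).

Subsampling without replacement improves $\varepsilon'$ to $\log(1+\frac Bn(e^{\varepsilon'}-1))$ and does not increase $\delta_2$ (Balle et al., 2018). This is at most $\varepsilon_1:=4\sigma\sqrt{hl}/n$.

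By advanced composition (Dwork & Roth, 2014, Theorem 3.20), $s$ steps have second parameter $(s+1)\delta_2$ and first parameter at most $\sqrt{2sl}\,\varepsilon_1+s\varepsilon_1(e^{\varepsilon_1}-1)\le\varepsilon_0$. ∎

### B.4. Proof of Theorem 5.2

Put $\delta'=\delta/100$ and $\Lambda=\lambda+\min\{\log k,H\}$.

*Limiting the horizon.* By Lemma B.2, replacing $k$ by $\min\{k,k_*\}$ changes each output law by at most $\delta'$ in total variation. After this replacement, $\log(ek/\delta')\le C\Lambda$.

*Limiting the space.* Take $s_0$ from Proposition 5.1 and let

$$R^2=17H+8\kappa\log\frac{k+s_0+1}{\delta'}.$$

Any $X$ with $\mathcal M(X)\le17H$ satisfies

$$\mathbb P(|X|>R)\le\frac{\delta'}{k+s_0+1},\qquad\mathbb P(|X|^2>60H)\le e^{-43/8}<0.01.\tag{10}$$

Let $\bar P,\bar P'$ be the two SGLD kernels followed by projection onto the ball of radius $R$, and project $X_0$ as well. By Lemma B.1, (10) and a union bound, this changes each output law by at most $\delta'$.

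*The projected kernel is Doeblin.* Let $s_1=\lceil(2\kappa/h)\log(R^2/H)\rceil$ and $s=s_1+s_0$. From any point of the ball, $s_1$ steps of $\bar P$ lead to a law with $\mathcal M\le17H$. By (10), the state then satisfies $|x|^2\le60H$ with probability at least $0.99$. With probability at least $0.99$, no projection occurs in the next $s_0+1$ steps.

Proposition 5.1 now bounds the quantities in (D1) and (D2) by $1/3+0.03$. Thus $\bar P$ is $(4K,s)$-Doeblin, with the projection of $\zeta$ onto the ball as reference measure.

By (4), we have $s_0\le h^{-2}$ and $\Lambda\le\lambda+1/h$. Hence $R^2/H\le C\Lambda$ and $\log(R^2/H)\le C\lambda$. It follows that

$$sh\le C\tau H\lambda,\qquad\log(4eKs/\delta')\le C\lambda.$$

*Amplification.* Apply Lemma B.3 with $\delta_2=\delta'/(80k(s+1))$, so that $l\le C\Lambda$. Since $\sigma^2\le\sqrt B\,(d+\sigma^4/B)$, condition (4) with a large enough constant gives $4h\sigma^2l<B^2$. The resulting parameter is

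$$\varepsilon_0\le C\sigma\Lambda\sqrt{\tau H\lambda}\,/\,n.$$

Theorem 4.6 makes the projected outputs $(\varepsilon,\delta')$-indistinguishable, with $\varepsilon\le CK^3\lambda^2\Lambda^2\varepsilon_0$. Since $\sigma\sqrt\tau=\beta G\sqrt c$, this is at most $\varepsilon_k$. The assumption $\varepsilon_k\le1$ supplies the smallness conditions of Lemma B.3 and Theorem 4.6.

Undoing the two reductions raises the second parameter to at most $\delta'+2(1+e)\delta'\le\delta$. ∎

### B.5. Proof of Corollary 5.3

We use the replace-one argument of Bousquet & Elisseeff (2002), in the original coordinates. Let $X$ be the output on $\mathcal D$, and let $X^{(i)}$ be the output after resampling $Z_i$. Couple them maximally given the data. By Theorem 5.2, the event $A=\{X\ne X^{(i)}\}$ has probability $t\le\min\{1,\varepsilon_k+\delta+p\}$. Since $X^{(i)}$ is independent of $Z_i$, the claim for bounded losses follows.

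For the training loss, put $\phi(x,z)=f(x,z)-f(0,z)-F(x)+F(0)$. Then $|\phi(x,z)|\le G|x|$ and $\mathbb E\phi(X^{(i)},Z_i)=0$. Therefore

$$\mathrm{gen}_k=\Big|\frac1n\sum_i\mathbb E\phi(X,Z_i)\Big|\le G\max_i\mathbb E\big[(|X|+|X^{(i)}|)1_A\big].$$

Lemma B.1 gives $\mathbb Ee^{\beta m|X|^2/8}\le e^{2(d+\beta b)}$. Applying Jensen's inequality conditionally on $A$,

$$\mathbb E[|X|1_A]\le4t\sqrt{\frac{d+\beta b+\log(1/t)}{\beta m}},$$

and the same holds for $X^{(i)}$. The right side increases with $t$ on $(0,1]$. Substituting the upper bound on $t$, which is at least $\delta$, finishes the proof. ∎

## C. Counting slow modes

Write $\mathcal E(\varphi)=\int|\nabla\varphi|^2d\pi$.

**Proof of Proposition 6.1.** Let $\pi=\sum_iw_i\pi_i$, and let $\mathcal U$ be spanned by the bounded densities $d\pi_i/d\pi$. If $\varphi\perp\mathcal U$, then $\int\varphi^2d\pi=\sum_iw_i\mathrm{Var}_{\pi_i}(\varphi)\le c\,\mathcal E(\varphi)$. ∎

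From here on we use the rescaled coordinates of Appendix B. For a locally Lipschitz vector field $w$ and $\varphi\in C_c^\infty$, integration by parts and Young's inequality give

$$\int\varphi^2\big(\langle w,\nabla V\rangle-|w|^2-\mathrm{div}\,w\big)d\pi\le\mathcal E(\varphi).\tag{11}$$

The estimates that we derive from (11) extend to $H^1(\pi)$ by density and Fatou's lemma.

We also use two standard facts (Bakry et al., 2014). An $\alpha$-strongly log-concave measure on a convex set has Poincaré constant at most $1/\alpha$. Changing its potential by a function of oscillation $o$ multiplies this constant by at most $e^o$.

**Proof of Proposition 6.2.** After rescaling, the parameters become $\bar\gamma=\gamma/L\le1$, $\bar\xi^2=\beta\xi^2/L$ and $\bar L_2=L_2\beta^{-1/2}L^{-3/2}$. The hypothesis on $\beta$ says that

$$\bar\xi^2\ge12d,\qquad\sqrt3\,d^2\bar L_2\le\bar\gamma^2/8.$$

Suppose $\varphi$ is orthogonal to every $1_{U_i}$, with $\int\varphi^2d\pi=1$ and $\mathcal E(\varphi)\le\bar\gamma^2/8$. We show that the probability measure $\varphi^2\pi$ would have total mass less than one.

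First, (11) with $w=\nabla V/2$ gives

$$\int\varphi^2|\nabla V|^2d\pi\le4\mathcal E(\varphi)+2d\le3d.$$

So the set $\{|\nabla V|\ge\bar\xi\}$ has mass at most $1/4$.

Second, let $A(x)$ be the projection of $-\nabla^2V(x)$ onto the positive semidefinite cone, so that $0\preceq A\preceq I$. This projection is a contraction in Frobenius norm, which gives $|\mathrm{div}\,A|\le d^{3/2}\bar L_2$ almost everywhere. Take $w=A\nabla V$ in (11), and use $A-A^2\succeq0$ and $-\mathrm{tr}(A\nabla^2V)=\|A\|_F^2$. We get

$$\int\varphi^2\|A\|_F^2\,d\pi\le\mathcal E(\varphi)+d^{3/2}\bar L_2\sqrt{3d}\le\bar\gamma^2/4.$$

So the set $\{\lambda_{\min}(\nabla^2V)\le-\bar\gamma\}$ has mass at most $1/4$.

Third, the Poincaré inequality on each $U_i$ bounds the mass of $\bigcup_iU_i$ by $\mathcal E(\varphi)/\bar\gamma\le1/8$.

These three sets cover $\mathbb R^d$, which is a contradiction. Hence we may take $\tau=8/\bar\gamma^2$. ∎

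**Proof of Proposition 6.3.** Write $x=(y,z)\in\mathbb R^r\times\mathbb R^{d-r}$. Cover $[-2\sqrt H,2\sqrt H]^r$ by $K$ disjoint cubes of side $(\kappa r)^{-1/2}$. Let $\mathcal U$ be spanned by the indicators of the slabs above these cubes.

The quadratic form of $\nabla^2V$ in a direction $(a,a')$ is at least

$$-|a|^2-2|a||a'|+\frac{|a'|^2}{\kappa}\ge-(1+2\kappa)|a|^2+\frac{|a'|^2}{2\kappa}.$$

If $y_0$ is the center of a cube, then $V+2\kappa|y-y_0|^2$ is therefore $(2\kappa)^{-1}$-strongly convex. The added term is at most $1/2$ on the slab, so each slab has Poincaré constant at most $4\kappa$.

Next, (11) with $w=x/(2\kappa)$ gives

$$\int\varphi^2|x|^2d\pi\le4\kappa^2\mathcal E(\varphi)+2H\int\varphi^2d\pi.$$

Outside the slabs we have $|x|^2\ge4H$. Since $H\ge\kappa$, every $\varphi\perp\mathcal U$ satisfies

$$\int\varphi^2d\pi\le4\kappa\,\mathcal E(\varphi)+\kappa\,\mathcal E(\varphi)+\frac12\int\varphi^2d\pi.$$

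Hence we may take $\tau=10\kappa$. ∎

**Proof of Remark 6.4.** The kernels $P,P',\Pi_t$ and the projections onto centered balls commute with the group. We can therefore apply Theorem 4.6 on the $\sigma$-algebra of invariant Borel sets.

For an invariant set $A$, the density $u$ in Section B.2 may be replaced by its group average. Only the invariant part of $\mathcal U_0$ then enters (8), and the rest of the proof is unchanged.

This gives indistinguishability on invariant sets. Both output laws are invariant, so averaging indicators over the group extends it to all sets. Finally, an invariant function that is orthogonal to one $1_{U_i}$ is orthogonal to every indicator in its orbit. ∎
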